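\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{natbib}
\setcitestyle{authoryear,round}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\cell}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{sp}

\title{Communication delay as lost storage capacity in mean-variance energy management of large multi-microgrid systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under distributed energy management, a microgrid talks only to its neighbors and acts on delayed information about the rest of the system. Existing algorithms for mean-variance team stochastic games assume instant access to the global state and guarantee only stationary points or local equilibria. This study determines the globally optimal performance under delay as the number $N$ of microgrids grows. The microgrids are independent and identical, with finite-state Markov generation and demand and a continuous storage level of capacity $B$. With lossless storage, the optimal total mean-variance loss of a centralized controller converges to an explicit constant $\Lambda(B)$. Now let the microgrids communicate on a periodic lattice of dimension at least two, each hearing from about $\kappa\log N$ others within one time step. We prove that the optimal loss converges to $\Lambda(B-w(\kappa))$, provided that storage is lossless and its capacity and power rating exceed a constant that vanishes as $\kappa\to\infty$. The lost capacity $w(\kappa)$ comes from a risk-sensitive recursion for a single microgrid, and an explicit distributed algorithm approaches the limit. If the inputs are also independent over time and the power rating does not bind, the formula holds whenever $w(\kappa)<B$; otherwise the loss is $N^{1-\kappa/\kappa_c+o(1)}$, where $w(\kappa_c)=B$. On graphs with comparable ball sizes, we determine a small lost capacity up to a constant factor. The lower bounds cover all history-dependent policies and also lossy storage.
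\end{abstract}

\section{Introduction}

A multi-microgrid system (MMS) connects many small power systems, each with renewable generation, load and storage, to one main grid. Its operator wants the exchange power with the main grid to be high on average and steady over time. Pooling helps with both goals, since a surplus at one site can be offset by a battery at another. To use that battery, however, its controller must first learn of the surplus.

This matters under the distributed energy management system (EMS) scheme, which has no coordinator and passes messages only between neighbors. \citet{hu2025a} formulate energy management under this scheme as a mean-variance team stochastic game (MV-TSG), and prove that independent policy gradient ascent converges to a first-order stationary point. Their model lets every microgrid observe the current state of all the others, and they name communication delay as a remaining challenge. With neighbor-to-neighbor messages, full observation requires as many communication rounds per time step as the diameter of the network. A basic question is therefore left open: what is the best performance that a distributed EMS can deliver when information arrives late?

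The question is not accessible to the usual methods. The state space is exponential in the number of microgrids, the variance objective has no standard Bellman equation, different agents hold different information, and hard storage limits rule out linear-quadratic theory.

In this work, we answer it for large systems of independent, identical microgrids with Markov inputs. Let $\Loss_N$ be the gap between the mean net generation of the whole system and the best achievable mean-variance performance. Without energy management this gap is proportional to $N$. Our main result is the formula
\begin{equation}\label{eq:main}
\lim_{N\to\infty}\Loss_N=\Lambda\big(B-w(\kappa)\big),
\end{equation}
where $\Lambda(B)$ is the limiting loss of a centralized controller with capacity $B$ per microgrid. In other words, delay costs exactly as much as removing $w(\kappa)$ units of capacity from every battery. The amount $w(\kappa)$ depends neither on $B$ nor on the weight given to the variance. The contributions are the following.
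\begin{itemize}
\item We prove \eqref{eq:main} on periodic lattices of dimension $d\ge2$ in which $(\kappa+o(1))\log N$ microgrids can be reached within one time step (Theorem~\ref{thm:markov}). The lower bound holds for every policy and every storage efficiency. The matching upper bound is obtained with Algorithm~\ref{alg}. It requires lossless, continuously adjustable storage whose capacity and power rating exceed a constant $\bar w(\kappa)$, which is $O(\kappa^{-1/2})$ for large $\kappa$.
\item For inputs that are independent over time, lossless storage and a non-binding power rating, we solve the lattice problem for every $\kappa$ (Theorem~\ref{thm:iid}). Formula \eqref{eq:main} holds above the critical value $\kappa_c$ at which delay uses up the whole battery. At and below it, the optimal loss is $N^{1-\kappa/\kappa_c+o(1)}$.
\item For graphs whose balls of equal radius have comparable sizes, we bound the lost capacity from below by an explicit graph quantity. For lossless storage the bound is tight up to a constant factor when that quantity is small (Theorem~\ref{thm:graph}).
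\end{itemize}
The error in \eqref{eq:main} is $o(1)$ in the total objective, not in the objective per microgrid. To our knowledge, this is the first characterization of the global optimum of an MV-TSG with delayed communication.

Section~\ref{sec:lit} reviews related work and Section~\ref{sec:model} gives the model. Section~\ref{sec:tools} develops the algorithm and the lower-bound method. Section~\ref{sec:main} states the theorems, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:end} discusses limitations. The proofs are in the Appendix.

\section{Literature review}\label{sec:lit}

We first review work on smoothing power with storage, and then work on risk-sensitive and delayed team control.

\subsection{Smoothing power with shared storage}

\citet{yang2020} minimize the long-run variance of the exchange power of one microgrid by a method of policy iteration type. \citet{deulkar2019} show by large deviations that, for independent users, the size of a shared battery needed for a given reliability is insensitive to the number of users. The closest network result is due to \citet{kanoria2011}, who quantify the joint value of storage and transmission on one- and two-dimensional grids. Their controller sees the whole state, and their constraint is line capacity. Here transmission is unconstrained and the constraint is on information.

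Our function $\Lambda$ is the value of a drift control problem for a Brownian motion in an interval. Problems of this kind, and their solution through a first-order differential equation, appear in \citet{ata2005}. We use that method for the aggregate storage level.

\subsection{Risk-sensitive and delayed team control}

The long-run mean-variance criterion is studied by \citet{filar1989} and \citet{xia2020}, among others. Replacing the mean inside the variance by a free parameter, as we do, is standard in this literature. For teams, \citet{hu2025b} give a sequential policy iteration that reaches a local Nash equilibrium, and \citet{hu2025a} give the independent gradient method described above. Both assume a commonly observed state.

Delays proportional to distance are well understood for linear systems \citep{bamieh2005}. \citet{lamperski2015} solve the linear-quadratic state-feedback problem on a graph by splitting the noise history according to who knows each part. Our algorithm borrows this splitting. With hard storage limits, however, the optimum is governed by rare events, which a quadratic state cost does not capture. We handle them with the exponential-utility recursion of \citet{howard1972}. Our risk parameter is inversely proportional to the number of agents who share a risk, as in classical entropic risk sharing \citep{barrieu2005}.

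Our lower bound projects a likelihood ratio onto the functions that a distributed policy can produce. This is analogous to the low-degree likelihood ratio method in statistics \citep{kunisky2019}, and it uses commuting conditional expectations as in the decomposition of \citet{efron1981}.

\section{Problem description and modeling}\label{sec:model}

This section describes the physical system and then adds the communication constraint.

\subsection{Multi-microgrid system}

We use the physical model of \citet{hu2025a} with identical microgrids, except that storage levels and actions are continuous. Every discretized policy is also a policy in our model, so our lower bounds apply to it.

Microgrid $i\in\{1,\dots,N\}$ has generation $G_{i,t}\ge0$ and demand $D_{i,t}$. The processes $Z_{i,t}=(G_{i,t},D_{i,t})$, $t\ge0$, are independent stationary copies of a finite Markov chain with transition matrix $P$ and stationary law $\pi_Z$. Put
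\[
\bar G=\E G_{i,t},\qquad m=\E[G_{i,t}-D_{i,t}],\qquad x(Z_{i,t})=G_{i,t}-D_{i,t}-m .
\]
At time $t\ge1$ the microgrid chooses a discharge $b_{i,t}\in[-b_{\max},b_{\max}]$ and a curtailment $v_{i,t}\in[0,G_{i,t}]$. Its storage level starts from a given value, follows $B_{i,t+1}=B_{i,t}-b_{i,t}$, and must stay in $[0,B]$. Here $B,b_{\max}>0$. With efficiency $\nu\in(0,1]$, the energy it wastes is
\[
\phi_{i,t}=v_{i,t}+(1-\nu)(b_{i,t})^++(\nu^{-1}-1)(-b_{i,t})^+ ,
\]
which lies between $0$ and a constant $\phi_{\max}$. The exchange power is $H_t=\sum_i(G_{i,t}-D_{i,t}+b_{i,t}-\phi_{i,t})$. With $X_t=\sum_ix(Z_{i,t})$, $\Phi_t=\sum_i\phi_{i,t}$ and $\bar B_t=N^{-1}\sum_iB_{i,t}$, the energy balance reads
\begin{equation}\label{eq:balance}
H_t-Nm=X_t-\Phi_t-N(\bar B_{t+1}-\bar B_t).
\end{equation}

Let $g^0_k=\sum_{l=1}^kP^lx$ be the expected surplus over the next $k$ steps, and let $g_*=\lim_kg^0_k$. Define
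\[
\sigma_k^2=\E\Var\big[(x+g^0_{k-1})(Z_{i,1})\mid Z_{i,0}\big],\qquad \sigma^2=\lim_{k\to\infty}\sigma_k^2 .
\]
Then $\sigma^2$ is the variance in the central limit theorem for $\sum_tx(Z_{i,t})$. The following assumption holds throughout.

\begin{assumption}
The chain is irreducible and aperiodic, and $\bar G$, $\sigma_1$ and $\sigma$ are positive.
\end{assumption}

\subsection{Mean-variance team stochastic game with delay}

The microgrids are the vertices of a connected graph. In each time step they observe their own inputs, carry out $R\ge1$ rounds of message exchange with their neighbors, and then act. Message size is not limited. A policy $\mu$ is \emph{admissible} if the action of microgrid $i$ at time $t$ is feasible and is a function of
\[
\{Z_{j,s}:\ 0\le s\le t,\ \dist(i,j)\le R(t-s+1)\}
\]
and of a shared random seed independent of the inputs. Any storage level or action that could have been relayed to $i$ is a function of these data. On the complete graph, the admissible policies are all centralized policies. We write $\F_t$ for the $\sigma$-field of the seed and all inputs up to time $t$.

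For a fixed $\beta>0$, the performance of $\mu$ is
\[
J^\mu=\liminf_{n\to\infty}(\eta_n-\beta\zeta_n),\qquad
\eta_n=\frac1n\sum_{t=1}^n\E H_t,\qquad
\zeta_n=\frac1n\sum_{t=1}^n\E(H_t-\eta_n)^2 .
\]
This is the criterion of \citet{hu2025a} whenever the limits exist. The \emph{loss} of $\mu$ is $\Loss^\mu=Nm-J^\mu$, and $\Loss_N$ is its infimum over admissible policies. In all limits the graph and $R$ vary with $N$, while the data of a single microgrid and $\beta$ stay fixed.

Let $V_i(r)$ be the number of vertices within distance $r$ of $i$, and let $V(r)=\max_iV_i(r)$. Let $\tau=\lceil\mathrm{diam}/R\rceil$, so that every input is known to everyone after $\tau$ steps. For $d\ge2$ and $\kappa>0$, a sequence of systems is in the \emph{$(d,\kappa)$-lattice regime} if $V_i=V$ for all $i$, $R\to\infty$, and, for some $c_0>0$,
\begin{equation}\label{eq:regime}
\frac{V(sR)}{\log N}\to\kappa s^d\quad\text{for every }s>0,\qquad V(kR)\ge c_0k^d\log N\quad\text{for }1\le k\le\tau .
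\end{equation}
The periodic lattice $(\mathbb Z/n\mathbb Z)^d$ is in this regime when $R\sim\frac12(d!\,\kappa\log N)^{1/d}$. Indeed, its balls satisfy $V(r)\sim(2r)^d/d!$ for $1\ll r<n/2$, and $V(r)\ge(r/d)^d$ for $r\le dn$.

\section{Distributed dispatch under delay}\label{sec:tools}

We first define the two functions in \eqref{eq:main}. We then give the algorithm, followed by two bounds that hold for all policies.

\subsection{The value of storage and the lost capacity}

For $\lambda>0$ and $c\in\mathbb R$, let $q(z)=\lambda+cz+z^2/(4\beta)$. With the convention $1/0=\infty$, define
\begin{equation}\label{eq:ell}
\ell(\lambda)=\inf_{c\in\mathbb R}\ \frac{\sigma^2}{2}\int_{-\infty}^1\frac{dz}{q(z)^+}.
\end{equation}

\begin{lemma}[Value of storage]\label{lem:Lambda}
The function $\ell$ is a continuous, strictly decreasing bijection of $(0,\infty)$. Its inverse $\Lambda$ satisfies $\Lambda(L)\le\beta\pi^2\sigma^4/L^2$, and the ratio of the two sides tends to one as $L\to\infty$.
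\end{lemma}

The proof is in Appendix~\ref{app:Lambda}. We set $\Lambda(L)=\infty$ for $L\le0$.

Next, fix $d\ge2$. For $\theta\ne0$ put $\theta_k=\theta k^{-d}$, and define risk-sensitive forecasts on the state space of one chain by
\begin{equation}\label{eq:recursion}
g_0^\theta=0,\qquad g_k^\theta=\frac1{\theta_k}\log P\exp\big(\theta_k(x+g_{k-1}^\theta)\big).
\end{equation}
The risk parameter decays like $k^{-d}$ because news that has traveled for $k$ steps can be shared by $k^d$ times as many batteries. Let $\Psi_k(\theta)=\pi_Zg_k^\theta$ and $\Psi=\lim_k\Psi_k$. The \emph{lost capacity} is
\begin{equation}\label{eq:w}
w(\kappa)=w_+(\kappa)+w_-(\kappa),\qquad w_\pm(\kappa)=\inf_{\theta>0}\Big\{\frac1{\kappa\theta}\pm\Psi(\pm\theta)\Big\}.
\end{equation}
Below, $\spn f=\max f-\min f$.

\begin{lemma}[Lost capacity]\label{lem:w}
\leavevmode
\begin{itemize}
\item[(i)] For $\theta$ in a bounded set, $\spn(x+g_k^\theta)\le S$ for a constant $S$ and all $k$, and $\Psi_k$ converges uniformly to $\Psi$. For $\theta>0$ the convergence is increasing, and
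\begin{equation}\label{eq:r}
0\le r_k:=g_k^\theta-P(x+g_{k-1}^\theta)\le\theta_kS^2/8 .
\end{equation}
\item[(ii)] The infima in \eqref{eq:w} are attained. They are the limits, as $T\to\infty$, of the same infima with $\Psi_T$ in place of $\Psi$.
\item[(iii)] The function $w$ is a continuous, strictly decreasing bijection of $(0,\infty)$. As $\kappa\to\infty$, the minimizers in \eqref{eq:w} are $O(\kappa^{-1/2})$, and
\begin{equation}\label{eq:wasym}
w(\kappa)=\Big(\frac8\kappa\sum_{k\ge1}\frac{\sigma_k^2}{k^d}\Big)^{1/2}+O(1/\kappa).
\end{equation}
\end{itemize}
\end{lemma}

The proof is in Appendix~\ref{app:w}. We define the critical value $\kappa_c$ by $w(\kappa_c)=B$.

\subsection{Forecast-sharing dispatch}

The algorithm has a local layer for recent news and a common layer for news that everyone has received.

For the local layer, take any forecast functions $g_0=0,g_1,g_2,\dots$. The \emph{revision of age $k$} at microgrid $j$ is
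\[
e^k_{j,t}=(x+g_{k-1})(Z_{j,t-k+1})-g_k(Z_{j,t-k}).
\]
Revisions telescope:
\begin{equation}\label{eq:tele}
\sum_{k=1}^Te^k_{j,t}=\sum_{s=t-T+1}^tx(Z_{j,s})-g_T(Z_{j,t-T}).
\end{equation}
Each revision is divided equally among the microgrids that have received it. With $A_k(i,j)=\mathbf 1\{\dist(i,j)\le kR\}/V_j(kR)$, the \emph{share} of microgrid $i$ is
\begin{equation}\label{eq:share}
f_{i,t}=\sum_{k=1}^\tau\sum_jA_k(i,j)e^k_{j,t}+\frac1N\sum_j(g_\tau-g_*)(Z_{j,t-\tau}).
\end{equation}
Microgrid $i$ can compute it at time $t$. Let $\Xi_t=\sum_j[(x+g_*)(Z_{j,t})-g_*(Z_{j,t-1})]$, which is a martingale difference. Since the columns of $A_k$ sum to one, \eqref{eq:tele} shows that $\sum_if_{i,t}$ does not depend on the forecasts, and that
\begin{equation}\label{eq:sum}
\sum_i(f_{i,t}-f_{i,t-1})=X_t-\Xi_{t-\tau}.
\end{equation}

The common layer absorbs $\Xi_{t-\tau}$ into a scalar $y_t$, which is kept near an interval $[0,L]$. Choose $\lambda>\Lambda(L)$, and choose $c$ for which the expression minimized in \eqref{eq:ell} is less than $L$. Put $U=\log^2N$. Let $z(y)=1$ for $y\ge L$. To the left of $L$, let $z$ solve $\frac{\sigma^2}2z'=q(z)$ until it reaches $-U$, which happens at a positive $y$. Further left, let $z=-U$. The planned deviation of the exchange power and the planned curtailment are
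\[
h(y)=c+\frac{z(y)}{2\beta},\qquad v(y)=U\,\mathbf 1\{y>L\}.
\]
Algorithm~\ref{alg} combines the layers. It uses one forecast sequence when the batteries are nearly full and another when they are nearly empty. It is admissible once $N\bar G\ge U$.

\begin{algorithm}[H]
\caption{Forecast-sharing dispatch at microgrid $i$}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} forecasts $g^+,g^-$; margins $a_+,a_-$; slack $\varepsilon>0$; the functions $h,v$ for $L=B-a_+-a_--2\varepsilon$.
\STATE \textbf{Initialization:} stay idle until time $\tau$, and set $y_\tau=L/2$.
\FOR{$t=\tau+1,\tau+2,\dots$}
\STATE After the $R$ message rounds, compute the shares $f^\pm_{i,t}$ in \eqref{eq:share} from $g^\pm$.
\STATE Set $y_t=y_{t-1}+[\Xi_{t-\tau}-h(y_{t-1})-v(y_{t-1})]/N$ and $\alpha_t=\min\{1,(y_t/L)^+\}$.
\STATE Set the target $\hat B_{i,t+1}=a_-+\varepsilon+y_t+\alpha_tf^+_{i,t}+(1-\alpha_t)f^-_{i,t}$.
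\STATE Move to the feasible level nearest to the target, and curtail $v(y_{t-1})G_{i,t}/(N\bar G)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Each action involves $O(N\tau)$ terms, and no function on the joint state space is stored. Call microgrid $i$ \emph{good} at time $t$ if
\[
f^+_{i,t}\in[a_+-W,\,a_+]\quad\text{and}\quad f^-_{i,t}\in[-a_-,\,W-a_-],
\]
and let $n_t$ be the number of microgrids that are not good. The law of the shares is the same for all $t>\tau$.

\begin{lemma}[Performance of the algorithm]\label{lem:upper}
Let $\nu=1$, and fix $a_\pm$ and $W$ with $a_++a_-<B$ and $0<W<\min\{B,b_{\max}\}$. Suppose that $\E n_t^2\to0$, and that $\Prob(\max_{i,\pm}|f^\pm_{i,t}|>C_1)=O(N^{-3})$ for some constant $C_1$. Then, for small $\varepsilon$, Algorithm~\ref{alg} has loss at most $\lambda+o(1)$. Consequently, $\limsup\Loss_N\le\Lambda(B-a_+-a_-)$.
\end{lemma}

The proof is in Appendix~\ref{app:upper}.

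\subsection{Limits on all distributed policies}

For a bounded process $Y_t$, let $\langle Y\rangle$ be the limit of $n^{-1}\sum_{t\le n}\E Y_t$ along a fixed free ultrafilter; one may equally pass to subsequences. This average is linear, monotone and shift invariant. With $\eta=\langle H\rangle$, the balance \eqref{eq:balance} gives
\begin{equation}\label{eq:loss}
Nm-\eta=\langle\Phi\rangle,\qquad \langle\Phi\rangle+\beta\langle(H-\eta)^2\rangle\le\Loss^\mu .
\end{equation}

The idea of the lower bound is to imagine a surplus at all microgrids at once. This event is far too rare to matter in itself. But the part of it that one microgrid can see is much less rare, and may occur somewhere in the system at every step. A policy with small loss must respond to these local views in a way that would absorb the global surplus. It must therefore leave room in its batteries.

To make this precise, partition the microgrids into cells of size at most $n_0$, and consider the window $t,\dots,t+T-1$. For each cell $\cell$, let $M_\cell\ge0$ be a fixed function of the inputs of $\cell$ at times $t-1,\dots,t+T-1$, with $\E[M_\cell\mid\F_{t-1}]=1$. Put $M=\prod_\cell M_\cell$. Let $k_i(\cell)$ be the least $k\ge1$ with $\dist(i,\cell)\le kR$. The \emph{view} $\mathcal V_i$ is generated by $\F_{t-1}$ and, for each cell $\cell$, the inputs of $\cell$ up to time $t+T-k_i(\cell)$. It contains everything that $i$ learns during the window.

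\begin{lemma}[Forced headroom]\label{lem:room}
Suppose that $\E\big[\E[M\mid\mathcal V_i]^2\mid\F_{t-1}\big]\le\Gamma$ for every $i$. Let $u=N^{-1}\E[M\sum_{s=t}^{t+T-1}X_s]$. Then every admissible policy satisfies
\[
\big\langle\dist(\bar B+u,[0,B])\big\rangle\le CT\sqrt{\frac{\Gamma\Loss^\mu+n_0}{N}},
\]
where $C$ depends only on $\beta$ and the data of one microgrid.
\end{lemma}

\begin{lemma}[Cost of a narrow storage range]\label{lem:lower}
Let $l_1,l_2$ be constants, and let $\mu_N$ be admissible policies with $\langle(l_1-\bar B)^++(\bar B-l_2)^+\rangle\to0$. Then $\liminf\Loss^{\mu_N}\ge\Lambda(l_2-l_1)$.
\end{lemma}

The proofs are in Appendices~\ref{app:room} and~\ref{app:lower}.

\section{Global optimality under delayed communication}\label{sec:main}

On lattices, the headroom forced by Lemma~\ref{lem:room} equals the margins that Algorithm~\ref{alg} needs with the forecasts \eqref{eq:recursion}. This gives the main result, proved in Appendix~\ref{app:markov}.

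\begin{theorem}\label{thm:markov}
Consider the $(d,\kappa)$-lattice regime.
\begin{itemize}
\item[(a)] For every efficiency $\nu$ and power rating $b_{\max}$, we have $\liminf\Loss_N\ge\Lambda(B-w(\kappa))$. If $\kappa<\kappa_c$, then $\Loss_N\ge N^{1-\kappa/\kappa_c-o(1)}$.
\item[(b)] There is a finite $\bar w(\kappa)\ge w(\kappa)$, depending only on the input chain, $d$ and $\kappa$, with $\bar w(\kappa)=O(\kappa^{-1/2})$ as $\kappa\to\infty$, such that the following holds. If $\nu=1$ and $\min\{B,b_{\max}\}>\bar w(\kappa)$, then
\[
\lim_{N\to\infty}\Loss_N=\Lambda\big(B-w(\kappa)\big),
\]
and Algorithm~\ref{alg} attains this limit up to any prescribed positive error.
\end{itemize}
\end{theorem}

For a given lossless battery, part (b) thus applies to all sufficiently large $\kappa$. When the inputs are independent over time, the gap between $\bar w$ and $w$ closes, and the exponent in part (a) is also attained. The proof is in Appendix~\ref{app:iid}.

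\begin{theorem}\label{thm:iid}
Consider the $(d,\kappa)$-lattice regime with $\nu=1$ and inputs that are independent over time. Then Theorem~\ref{thm:markov}(b) holds with $\bar w=w$. If also $b_{\max}\ge B$, then
\[
\Loss_N=\begin{cases}\Lambda(B-w(\kappa))+o(1),&\kappa>\kappa_c,\\ N^{1-\kappa/\kappa_c+o(1)},&\kappa\le\kappa_c,\end{cases}
\]
and $\Loss_N\to\infty$ at $\kappa=\kappa_c$.
\end{theorem}

For other topologies we obtain the order of the lost capacity. Call a graph \emph{$K$-balanced} if $V_i(r)\ge V(r)/K$ for all $i$ and $r$. Vertex-transitive graphs are $1$-balanced, and paths are $2$-balanced. Define
\[
\rho_N=\sum_{k=1}^\tau\frac1{V(kR)} .
\]

\begin{theorem}\label{thm:graph}
There are constants $c_1,c_2>0$, depending only on $K$ and the input chain, with the following property. Let the graphs be $K$-balanced, and let $\rho_N\log N\to\chi\in[0,\infty]$. Then
\[
\liminf\Loss_N\ge\Lambda\big(B-c_1\min\{1,\sqrt\chi\}\big).
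\]
If $\nu=1$ and $c_2\sqrt\chi<\min\{B,b_{\max}\}$, then also $\limsup\Loss_N\le\Lambda(B-c_2\sqrt\chi)$.
\end{theorem}

\begin{corollary}\label{cor}
Let $\nu=1$. The optimal centralized loss converges to $\Lambda(B)$. On $K$-balanced graphs, $\Loss_N\to\Lambda(B)$ if and only if $\rho_N\log N\to0$. On arbitrary connected graphs, $\Loss_N\to\Lambda(B)$ whenever $R/\log^2N\to\infty$.
\end{corollary}

Both are proved in Appendix~\ref{app:graph}. The first claim of the corollary justifies reading $w$ as a loss of capacity.

\section{Examples}\label{sec:ex}

We illustrate the formulas in three analytical cases, all with lossless storage and $b_{\max}\ge B$.

(1) Independent inputs on a planar lattice. Let $x=\pm1$ with equal probabilities, independently over time, and let $d=2$ and $R\sim(\kappa\log N/2)^{1/2}$. Then
\[
w(\kappa)=2\min_{\theta>0}\frac1\theta\Big[\frac1\kappa+\sum_{k\ge1}k^2\log\cosh\frac{\theta}{k^2}\Big]=\frac{2\pi}{\sqrt{3\kappa}}+O(1/\kappa).
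\]
The loss without energy management is $\beta N$. For $\kappa>\kappa_c$, the optimal distributed loss tends to a limit of at most $\beta\pi^2/(B-w(\kappa))^2$. Observing the global state would take order $\sqrt N$ rounds per step, whereas here $R$ has order $\sqrt{\log N}$.

(2) Persistent inputs. Let $x=\pm1$ follow a symmetric chain with one-step correlation $\varrho\in[0,1)$. Then $\sigma^2=(1+\varrho)/(1-\varrho)$ and $\sigma_k=\sigma(1-\varrho^k)$. By \eqref{eq:wasym},
\[
w(\kappa)=\sigma\Big(\frac8\kappa\sum_{k\ge1}\frac{(1-\varrho^k)^2}{k^d}\Big)^{1/2}+O(1/\kappa).
\]
For large $\kappa$, persistence therefore reduces the lost capacity relative to $\sigma$, because delayed data still predict the present.

(3) A ring. For $R\le\sqrt N$, the quantity $\rho_N$ has order $(\log N)/R$. When $R$ is a large multiple of $\log^2N$, Theorem~\ref{thm:graph} shows that the lost capacity has order $(\log N)/\sqrt R$.

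\section{Conclusion and discussion}\label{sec:end}

We studied mean-variance energy management when information travels only between neighboring microgrids. On lattices with lossless storage of sufficient capacity and power, delay is asymptotically equivalent to a loss of battery capacity. The optimization over all joint policies then reduces to a recursion for one microgrid and a one-dimensional integral.

The results have several limits. The upper bounds need lossless, continuously adjustable storage and a known model. For Markov inputs we have only the lower bound when $w<B\le\bar w$, and on rings we do not identify the constant in the lost capacity. Independence between microgrids is essential to the proofs. Finally, the error terms depend on $\log N$, and we make no claim about the accuracy of the formulas for small systems. Matching results for lossy storage, spatially correlated weather and unreliable links remain open.

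\newpage
\section*{Appendix}
\appendix
\section{Proofs}

The letters $C$ and $c'$ denote positive constants that do not depend on $N$ and may change between lines. We use three standard inequalities \citep[see][]{boucheron2013}.
\begin{itemize}
\item Hoeffding's lemma: $\log\E e^{\theta(Y-\E Y)}\le\theta^2S^2/8$ if $Y$ lies in an interval of length $S$.
\item The Azuma--Hoeffding inequality: if martingale differences lie in predictable intervals of fixed lengths $s_l$, their sum exceeds $a>0$ with probability at most $\exp(-2a^2/\sum_ls_l^2)$.
\item The Efron--Stein inequality: $\Var Y\le\frac12\sum_l\E(Y-Y^{(l)})^2$, where $Y^{(l)}$ is obtained by resampling the $l$th of the independent arguments of $Y$.
\end{itemize}
Given $\F_{t-1}$, the variable $\Xi_t$ is a sum of $N$ independent, bounded, centered terms. Its conditional variance is a sum of $N$ independent bounded variables with mean $\sigma^2$. Hence
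\begin{equation}\label{eq:Xi}
\E\big|N^{-1}\E[\Xi_t^2\mid\F_{t-1}]-\sigma^2\big|\le CN^{-1/2},\qquad \E|\Xi_t|^3\le CN^{3/2}.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:Lambda}}\label{app:Lambda}
\begin{proof}
The integrand in \eqref{eq:ell} is jointly convex in $(\lambda,c)$, so $\ell$ is convex. For an upper bound take $c=0$. For a lower bound restrict the integral to $[-1,1]$, and use $1/q(z)^++1/q(-z)^+\ge2/(\lambda+z^2/(4\beta))$. This gives
\[
2\sigma^2\sqrt{\beta/\lambda}\,\arctan\frac1{2\sqrt{\beta\lambda}}\le\ell(\lambda)\le\pi\sigma^2\sqrt{\beta/\lambda}.
\]
Thus $\ell$ is positive, finite and convex, tends to $\infty$ at $0$, and tends to $0$ at $\infty$. Such a function is continuous and strictly decreasing. The claims on $\Lambda$ follow from the two bounds, whose ratio tends to one as $\lambda\to0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:w}}\label{app:w}
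\begin{proof}
Replacing $x$ by $-x$ turns $g_k^\theta$ into $-g_k^{-\theta}$. It therefore suffices to treat $\theta>0$ and $w_+$.

(i) Put $\tilde x_k=x+g^\theta_{k-1}$. Since $g_k^\theta$ lies between the extremes of $\tilde x_k$, we have $\spn\tilde x_k\le k\spn x$. Jensen's inequality and Hoeffding's lemma give
\[
0\le r_k\le\theta_k(\spn\tilde x_k)^2/8\le C\theta k^{1-d}\spn\tilde x_k .
\]
We have $\tilde x_{k+1}=x+P\tilde x_k+r_k$, and $\spn(P^nf)\le C\varrho^n\spn f$ for some $\varrho<1$. Therefore
\[
\spn\tilde x_{k+1}\le C+C\theta\sum_{l=1}^k\varrho^{k-l}l^{1-d}\spn\tilde x_l .
\]
The sum of the coefficients on the right tends to zero as $k\to\infty$, uniformly for bounded $\theta$. Once it is below $1/2$, induction bounds the spans by a constant $S$. This proves \eqref{eq:r}. Since $\pi_Zx=0$, we have $\Psi_T=\sum_{k\le T}\pi_Zr_k$, which increases and converges uniformly for bounded $\theta$.

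(ii) The right side of \eqref{eq:recursion} is nondecreasing in $\theta_k$ and in $g^\theta_{k-1}$. So $\Psi_T$ and $\Psi$ are nondecreasing in $\theta$, and they are continuous by (i). For $\theta=T^d$ we have $\theta_k\ge1$ for all $k\le T$, and hence
\[
g_T^{\theta}(z)\ge\log\E\Big[\exp\sum_{s=1}^Tx(Z_{i,s})\ \Big|\ Z_{i,0}=z\Big].
\]
This tends to infinity with $T$ by the central limit theorem, as $\sigma>0$. Thus $\Psi(\theta)\to\infty$ as $\theta\to\infty$, and the infimum is attained. Choose $T_0$ and $\theta'$ with $\Psi_{T_0}(\theta')>w_+(\kappa)$. For $T\ge T_0$, only $\theta\le\theta'$ matters in the infimum with $\Psi_T$. Uniform convergence now gives (ii).

(iii) For $\theta\le1$ we have $g_k^\theta-g_k^0=\sum_{l\le k}P^{k-l}r_l=O(\theta)$, uniformly in $k$. Expanding the logarithm in \eqref{eq:recursion} gives $\pi_Zr_k=\theta_k(\sigma_k^2/2+O(\theta))$. Hence
\[
\Psi(\theta)=\frac\theta2\sum_k\sigma_k^2k^{-d}+O(\theta^2),
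\]
and by monotonicity $\Psi(\theta)\ge c'\min\{\theta,1\}$. For large $\kappa$, the choice $\theta=\kappa^{-1/2}$ shows that $w_+=O(\kappa^{-1/2})$, so every minimizer is $O(\kappa^{-1/2})$. Minimizing the expansion gives \eqref{eq:wasym}.

As a function of $1/\kappa$, $w_+$ is an infimum of increasing affine functions, so it is concave, continuous and nondecreasing. It is unbounded because $\Psi$ is. It is therefore strictly increasing, which completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:upper}}\label{app:upper}
\begin{proof}
Take $\varepsilon$ so small that $L>0$ and $W+2\varepsilon\le\min\{B,b_{\max}\}$. Write $\Delta=y_t-y_{t-1}$, and let $z,h,v$ stand for their values at $y_{t-1}$. Let $\E'$ denote expectation given $\F_{t-\tau-1}$, which determines $y_{t-1}$. All bounds below are uniform in $t$.

\emph{Step 1: the common level stays near $[0,L]$.} For large $N$ we have $h+v\ge U/2$ when $y_{t-1}>L$, and $h+v\le-U/(4\beta)$ when $y_{t-1}<0$. Always $|h+v|\le CU$. Hoeffding's lemma gives
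\[
\E'e^{a\Delta}\le\exp\big\{(Ca^2-a(h+v))/N\big\}\qquad(a\in\mathbb R).
\]
Let $a$ be a small constant multiple of $U$, and put $Y_t=e^{a(y_t-L)}$. Treating the cases $y_{t-1}>L$ and $y_{t-1}\le L$ separately, we get
\[
\E'Y_t\le(1-c'U^2/N)Y_{t-1}+CU^2/N .
\]
Thus $\E Y_t\le C$. The same argument applies to $e^{-ay_t}$. So $y_t\in[-\varepsilon,L+\varepsilon]$ except with probability $Ce^{-c'\varepsilon U}=O(N^{-3})$. Also, $|\Delta|\le N^{-1/4}$ except with probability $O(N^{-3})$.

\emph{Step 2: the planned cost.} Let $F$ be a primitive of the function $z(\cdot)$; it is bounded below. Almost everywhere $0\le z'\le2q(z)/\sigma^2$, and $q\circ z$ is $CU^3$-Lipschitz. Hence
\[
F(y_t)-F(y_{t-1})\le z\Delta+\sigma^{-2}\Delta^2\big(q(z)+CU^3|\Delta|\big).
\]
Taking expectations and using \eqref{eq:Xi},
\[
N\,\E[F(y_t)-F(y_{t-1})]\le\E[q(z)-zh-zv]+CU^3N^{-1/2}.
\]
Here $zv=v$ and $q(z)-zh=\lambda-\beta(h-c)^2$. Summing over $t$ shows that the upper long-run average of $\E[v+\beta(h-c)^2]$ is at most $\lambda+o(1)$.

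\emph{Step 3: tracking the targets.} The target can be written as
\[
\hat B_{i,t+1}=\alpha_t(B-a_+-\varepsilon+f^+_{i,t})+(1-\alpha_t)(a_-+\varepsilon+f^-_{i,t})+(y_t-\alpha_tL).
\]
Call $t$ \emph{regular} if the two events of Step~1 occur and all shares are at most $C_1$ in absolute value. Suppose that $t$ is regular and $i$ is good. Then the two brackets containing shares lie in $[\varepsilon,B-\varepsilon]$, and $|y_t-\alpha_tL|\le\varepsilon$. So the target lies in $[0,B]$. It also lies in an interval of length $W$ whose left endpoint is a Lipschitz function of $y_t$.

Between two consecutive such times, the target therefore moves by at most $W+\varepsilon\le b_{\max}-\varepsilon$ for large $N$. The tracking error $|B_{i,t}-\hat B_{i,t}|$ then falls by $\varepsilon$ or becomes zero. Put $t_0=\lceil B/\varepsilon\rceil+1$. If $t-t_0,\dots,t$ are all regular, then at most $\sum_{s=t-t_0}^tn_s$ microgrids have a nonzero error at time $t$ or $t+1$, and each error is at most $C$.

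By \eqref{eq:sum}, we have $\sum_i(\hat B_{i,t+1}-\hat B_{i,t})=X_t-h-v$. By \eqref{eq:balance}, the residual $H_t-Nm-h$ thus equals $v-\Phi_t$ minus the change in the total signed tracking error. Also $\E(v-\Phi_t)^2\le CU^2/N$. If one of the times is not regular, which has probability $O(N^{-3})$, the residual is still $O(N)$. Since $\E n_s^2\to0$, we obtain $\E(H_t-Nm-h)^2=o(1)$ for $t>\tau+t_0$.

\emph{Step 4: the loss.} By \eqref{eq:balance}, $Nm-\eta_n$ is the time average of $\E\Phi_t$ up to $O(N/n)$. Moreover, $\zeta_n$ is at most the time average of $\E(H_t-Nm-c)^2$. Steps 2 and 3 and the triangle inequality in $L^2$ bound the loss by $\lambda+o(1)$. Finally let $\lambda\downarrow\Lambda(L)$ and $\varepsilon\downarrow0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:room}}\label{app:room}
\begin{proof}
Condition on $\F_{t-1}$, and write $\E'$ and $\|\cdot\|$ for the conditional expectation and $L^2$ norm. The inputs in the window form a finite product space over the cells. The projection $\Pi_i=\E[\,\cdot\mid\mathcal V_i]$ is a tensor product of conditional expectations onto initial segments of the cell histories. Within a cell these segments are nested, so the $\Pi_i$ commute.

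Consequently $\Pi=I-\prod_i(I-\Pi_i)$ is the orthogonal projection onto the sum of their ranges. Simultaneous diagonalization shows that $\Pi\le\sum_i\Pi_i$, so $\|\Pi M\|^2\le N\Gamma$.

Let $Y=\sum_s(H_s-\eta)$, where $s$ runs over the window. It is a sum of $\mathcal V_i$-measurable terms, so $\Pi Y=Y$ and
\[
|\E'[MY]|=|\E'[(\Pi M)Y]|\le\sqrt{N\Gamma}\,\|Y\| .
\]
The waste $Y_i=\sum_s\phi_{i,s}$ is $\mathcal V_i$-measurable and lies in $[0,T\phi_{\max}]$. Hence
\[
\sum_i\E'[MY_i]\le\sqrt\Gamma\sum_i\|Y_i\|\le\Big(N\Gamma T\phi_{\max}\sum_i\E'Y_i\Big)^{1/2}.
\]
Summing \eqref{eq:balance} over the window and using \eqref{eq:loss} gives
\[
N\bar B_{t+T}=N\bar B_t+\sum_sX_s-Y-\sum_iY_i+T\langle\Phi\rangle .
\]
Multiply by $M$ and apply $\E'$. The left side then lies in $[0,NB]$. With $u_t=N^{-1}\E'[M\sum_sX_s]$, we get
\[
N\dist(\bar B_t+u_t,[0,B])\le\sqrt{N\Gamma}\,\|Y\|+\Big(N\Gamma T\phi_{\max}\sum_i\E'Y_i\Big)^{1/2}+T\langle\Phi\rangle .
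\]
Now average over $t$. We have $\langle\|Y\|^2\rangle\le T^2\langle(H-\eta)^2\rangle$ and $\langle\sum_iY_i\rangle=T\langle\Phi\rangle$. Also $\langle\Phi\rangle\le(N\phi_{\max}\langle\Phi\rangle)^{1/2}$ and $\Gamma\ge1$. By Jensen's inequality and \eqref{eq:loss}, the average of the right side is at most $CT(N\Gamma\Loss^\mu)^{1/2}$.

Finally, $Nu_t$ is a sum over cells of functions of their states at time $t-1$. These terms are independent and bounded by $CT|\cell|$. So $\E|u_t-u|\le CT(n_0/N)^{1/2}$, and the lemma follows.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:lower}}\label{app:lower}
\begin{proof}
The hypothesis forces $l_1\le l_2$. We may pass to a subsequence on which the losses converge to their lower limit, and assume that this limit is finite. Put $H'_t=H_t-Nm$ and $c_N=\langle H'\rangle$. By \eqref{eq:loss}, $c_N$ and $\langle H'^2\rangle$ are bounded, and so $\langle|H'|^3\rangle=O(N)$. Pass to a further subsequence with $c_N\to c$. Fix $0<\lambda<\Lambda(l_2-l_1)$.

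We claim that there is a smooth, compactly supported function $z\le1$ with
\begin{equation}\label{eq:sub}
\frac{\sigma^2}2z'-cz-\frac{z^2}{4\beta}\ge\lambda\quad\text{on a neighborhood of }[l_1,l_2].
\end{equation}
If $q(z_0)\le0$ for some $z_0\le1$, start from the constant $z_0$. Otherwise, because $\ell(\lambda)>l_2-l_1$, the equation $\frac{\sigma^2}2z'=q(z)$ has a solution with values in $(-\infty,1]$ on an open interval containing $[l_1,l_2]$. In both cases, multiplying by a smooth cutoff with values in $[0,1]$ proves the claim.

Let $F'=z$, and let $y_t=\bar B_t+N^{-1}\sum_jg_*(Z_{j,t-1})$. This variable is $\F_{t-1}$-measurable, and $\E|y_t-\bar B_t|=O(N^{-1/2})$. By \eqref{eq:balance},
\[
y_{t+1}-y_t=(\Xi_t-H'_t-\Phi_t)/N .
\]
Since $F'\le1$ and $\Phi_t\ge0$, Taylor's theorem gives
\[
N[F(y_{t+1})-F(y_t)]\ge-\Phi_t+z(y_t)(\Xi_t-H_t')+z'(y_t)\frac{(\Xi_t-H'_t)^2}{2N}-\frac{C|\Xi_t-H_t'|^3}{N^2}.
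\]
The left side averages to zero. By \eqref{eq:Xi} and the moment bounds on $H'$,
\[
\langle\Phi\rangle\ge\Big\langle\frac{\sigma^2}2z'(y)-z(y)H'\Big\rangle-o(1).
\]
Add $\beta\langle(H'-c_N)^2\rangle$ to both sides, and use $\beta(H'-c_N)^2-zH'\ge-c_Nz-z^2/(4\beta)$. By \eqref{eq:loss},
\[
\Loss^{\mu_N}\ge\Big\langle\frac{\sigma^2}2z'(y)-cz(y)-\frac{z(y)^2}{4\beta}\Big\rangle-o(1).
\]
The averaged function is bounded. By the hypothesis, $y_t$ lies outside the neighborhood in \eqref{eq:sub} with average probability $o(1)$. So the lower limit is at least $\lambda$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:markov}}\label{app:markov}

For the forecasts $g^\theta$, the recursion \eqref{eq:recursion} says precisely that
\begin{equation}\label{eq:mart}
\E\big[\exp(\theta_ke^k_{j,t})\mid\F_{t-k}\big]=1 .
\end{equation}
Part (a) uses this identity to change the measure, and part (b) uses it for a tail bound.

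\begin{proof}[Proof of part (a)]
Fix $\gamma\in(0,1)$ and $\varepsilon>0$. We construct a density $M$ for Lemma~\ref{lem:room} with a fixed $T$, such that for large $N$
\begin{equation}\label{eq:goal}
u\ge w_+(\kappa/\gamma)-2\varepsilon,\qquad\Gamma\le N^{\gamma+\varepsilon},\qquad n_0=O(\log N).
\end{equation}

\emph{Step 1: tilting one chain.} By Lemma~\ref{lem:w}(ii), choose $T$ with
\[
\inf_{\theta>0}\Big\{\frac\gamma{\kappa\theta}+\Psi_T(\theta)\Big\}>w_+(\kappa/\gamma)-\varepsilon .
\]
Write $e_j^k=e^k_{j,t+T-1}$ for the revisions of $g^\theta$. Let $Q$ be the law of one chain at times $t-1,\dots,t+T-1$ with density $\exp\sum_{k\le T}\theta_ke_j^k$. By \eqref{eq:mart}, $Q$ is a probability law with initial distribution $\pi_Z$. The numbers $I_k=\theta_k\E_Qe_j^k$ are conditional relative entropies, and so are nonnegative. Put $I(\theta)=\kappa\sum_{k\le T}k^dI_k$. By \eqref{eq:tele},
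\[
\E_Q\sum_{s=t}^{t+T-1}x(Z_{j,s})=\Psi_T(\theta)+\frac{I(\theta)}{\kappa\theta}.
\]
The function $I$ is continuous and tends to zero as $\theta\to0$. If it takes the value $\gamma$, choose such a $\theta$. Otherwise $I<\gamma$ everywhere, and we choose $\theta$ so large that $\gamma/(\kappa\theta)$ is below the slack in the choice of $T$. In both cases $I(\theta)\le\gamma$, and the last display exceeds $w_+(\kappa/\gamma)-\varepsilon$.

\emph{Step 2: cells.} Let $r=\lfloor\sqrt R\rfloor$. Choose a maximal set of centers at mutual distances greater than $2r$, and assign every vertex to a nearest center. Each cell contains the ball of radius $r$ around its center and lies in the ball of radius $2r$. Its size is therefore between $r$ and $O(\log N)$.

The cells with $k_i(\cell)\le k$ lie within distance $kR+4r$ of $i$. By \eqref{eq:regime}, for $k\le T$ they contain at most $(\kappa k^d+o(1))\log N$ vertices. Since $r\to\infty$, there are $o(\log N)$ such cells.

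\emph{Step 3: truncation.} Fix $\delta>0$, and let $E_\cell$ be the event that
\[
\sum_{j\in\cell}\theta_ke_j^k\le|\cell|(I_k+\delta)\quad\text{for all }k\le T .
\]
Under the product law $Q^{\otimes\cell}$, its probability tends to one, uniformly over cells, by Chebyshev's inequality. Let $p_\cell$ be its conditional probability under that law given the states at time $t-1$. Define
\[
M_\cell=\frac{\mathbf 1_{E_\cell}}{p_\cell}\exp\sum_{j\in\cell}\sum_{k\le T}\theta_ke_j^k\quad\text{if }p_\cell\ge\tfrac12,\qquad M_\cell=1\quad\text{otherwise}.
\]
Then $\E[M_\cell\mid\F_{t-1}]=1$. The law with density $M_\cell$ is within total variation distance $2(1-Q^{\otimes\cell}(E_\cell))=o(1)$ of $Q^{\otimes\cell}$. Together with Step~1, this gives the bound on $u$ in \eqref{eq:goal}.

To bound $\E[M_\cell\mid\mathcal V_i]$, use $E_\cell$ for the factors with $k\ge k_i(\cell)$, and integrate out the later factors by \eqref{eq:mart}. If $k_i(\cell)\le T$, this yields
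\[
\E[M_\cell\mid\mathcal V_i]\le2\exp\Big(|\cell|\sum_{k=k_i(\cell)}^T(I_k+\delta)\Big).
\]
For the other cells the conditional expectation is one. Multiplying over cells and using Step~2,
\[
\log\E[M\mid\mathcal V_i]\le\Big(I(\theta)+\delta\kappa\sum_{k\le T}k^d+o(1)\Big)\log N .
\]
The second moment of a density is at most its supremum. So \eqref{eq:goal} holds when $\delta$ is small.

\emph{Step 4: conclusion.} The same construction for $-x$ gives a density with $u\le-w_-(\kappa/\gamma)+2\varepsilon$. Put $l_1=w_-(\kappa/\gamma)-2\varepsilon$ and $l_2=B-w_+(\kappa/\gamma)+2\varepsilon$. By Lemma~\ref{lem:room}, every admissible policy satisfies
\begin{equation}\label{eq:conf}
\big\langle(l_1-\bar B)^++(\bar B-l_2)^+\big\rangle\le C\sqrt{\frac{N^{\gamma+\varepsilon}\Loss^\mu+\log N}{N}} .
\end{equation}
Take $\varepsilon<1-\gamma$. Along any sequence of policies with bounded loss, the right side tends to zero. Lemma~\ref{lem:lower} then gives $\liminf\Loss_N\ge\Lambda(B-w(\kappa/\gamma)+4\varepsilon)$. Letting $\varepsilon\downarrow0$ and then $\gamma\uparrow1$ proves the first claim.

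If $\kappa<\kappa_c$, take $\gamma\in(\kappa/\kappa_c,1)$. Then $w(\kappa/\gamma)>B$, so $l_1>l_2$ for small $\varepsilon$. The left side of \eqref{eq:conf} is at least $l_1-l_2$, and hence $\Loss_N\ge c'N^{1-\gamma-\varepsilon}$. Let $\varepsilon\downarrow0$ and $\gamma\downarrow\kappa/\kappa_c$.
\end{proof}

\begin{proof}[Proof of part (b)]
Let $\theta^\pm$ attain $w_\pm(\kappa)$, and take $g^\pm=g^{\pm\theta^\pm}$. Let $\theta^*=\max\{\theta^+,\theta^-\}$, and let $S$ be the bound of Lemma~\ref{lem:w}(i) for $|\theta|\le\max\{1,\theta^*\}$. Define
\[
w'=\theta^*S^2/4+S\sqrt{2/\kappa},\qquad\bar w=w+w' .
\]
By Lemma~\ref{lem:w}(iii), $\bar w=O(\kappa^{-1/2})$. Fix $\varepsilon>0$. We treat $f^+$ and write $\theta=\theta^+$; the argument for $f^-$ is symmetric. Split \eqref{eq:share} into the ages $k\le T$, the ages $T<k\le\tau$, and the last term:
\[
f_{i,t}^+=f_i^{\rm new}+f_i^{\rm old}+f^{\rm com}.
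\]

The term $f^{\rm com}$ is an average of $N$ independent bounded variables with mean $\Psi_\tau(\theta)\in[0,\Psi(\theta)]$. It is within $\varepsilon$ of that mean except with exponentially small probability.

Reveal the transitions of the chains in time order. Given the past, $e^k_{j,t}$ lies in an interval of length $S$, and its mean lies in $[-\theta_kS^2/8,0]$ by \eqref{eq:r}. In $f_i^{\rm old}$ the conditional means thus add up to $O(T^{1-d})$. The squared interval lengths add up to
\[
S^2\sum_{T<k\le\tau}\frac1{V(kR)}\le\frac{CT^{1-d}}{\log N}.
\]
By the Azuma--Hoeffding inequality, we can fix $T$ so large that $\Prob(|f_i^{\rm old}|>\varepsilon)\le N^{-5}$.

The term $f_i^{\rm new}$ is bounded by a constant. By \eqref{eq:regime}, uniformly over all inputs,
\[
f_i^{\rm new}=\frac1{\kappa\theta\log N}\sum_{k\le T}\ \sum_{j:\,\dist(i,j)\le kR}\theta_ke^k_{j,t}+o(1).
\]
The exponential of the double sum has mean one, by \eqref{eq:mart} and the independence of the chains. With $\delta=\min\{1,\kappa\theta\varepsilon/2\}$, Markov's inequality gives, for every $\gamma>0$ and large $N$,
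\begin{equation}\label{eq:tail}
\Prob\Big(f_i^{\rm new}>\frac\gamma{\kappa\theta}+\varepsilon\Big)\le N^{-\gamma-\delta}.
\end{equation}
This bound is valid for any $\theta>0$. For the other tail, note that $\sum_kk^{-d}<2$. The conditional means in $f_i^{\rm new}$ add up to at least $-\theta S^2/4$, and the squared interval lengths add up to at most $2S^2/(\kappa\log N)$. So $\Prob(f_i^{\rm new}<-w')\le N^{-2}$.

Take $\gamma=1$, $a_\pm=w_\pm+3\varepsilon$ and $W=\bar w+6\varepsilon$. Outside an event of probability $O(N^{-4})$, all old and common terms obey the bounds above. In that case all shares are bounded by a constant, and microgrid $i$ is good unless one of the tail events for its new terms occurs.

The union of these tail events has probability at most $p=4N^{-1-\delta}$ for some $\delta>0$. It depends only on the chains within distance $TR$ of $i$, so it is independent of the corresponding event at any microgrid farther than $2TR$. Thus
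\[
\E n_t^2\le N\,V(2TR)\,p+N^2p^2+O(N^{-2})\to0 .
\]
For small $\varepsilon$, Lemma~\ref{lem:upper} gives $\limsup\Loss_N\le\Lambda(B-w-6\varepsilon)$. Let $\varepsilon\downarrow0$ and combine with part (a).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:iid}}\label{app:iid}
\begin{proof}
For inputs that are independent over time, every $g_k^\theta$ is constant and $g_*=0$. The rows of $A_k$ sum to one, so the constants in \eqref{eq:share} cancel:
\[
f^+_{i,t}=f^-_{i,t}=\sum_{k\le\tau}\sum_jA_k(i,j)\,x(Z_{j,t-k+1}).
\]
The upper tail bound for $f^+$ and the lower tail bound for $f^-$ in the preceding proof now concern the same variable. They confine it to $[-a_-,a_+]$, so we may take $W=a_++a_-=w+6\varepsilon$. This proves the claim $\bar w=w$, and with it the case $\kappa>\kappa_c$.

Let $\kappa\le\kappa_c$ and $b_{\max}\ge B$. The lower bounds, including divergence at $\kappa_c$, are in Theorem~\ref{thm:markov}(a). It remains to show that $\Loss_N=O(N^{1-\gamma})$ for every $\gamma\in(0,\kappa/\kappa_c)$. For such $\gamma$, the number $\varepsilon=(B-w(\kappa/\gamma))/8$ is positive. Put $T_1=\lceil N^\gamma\rceil$, and for $t\ge T_1$ use the targets
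\[
\hat B_{i,t+1}=w_-(\kappa/\gamma)+4\varepsilon+\sum_{k=1}^{T_1}\Big(1-\frac{k-1}{T_1}\Big)\sum_jA_k(i,j)\,x(Z_{j,t-k+1}).
\]
Let $B_{i,t+1}$ be the nearest point of $[0,B]$, and do not curtail. This policy is admissible. With $O_t=\sum_i(\hat B_{i,t+1}-B_{i,t+1})$, the balance \eqref{eq:balance} gives
\[
H_t-Nm=\frac1{T_1}\sum_{k=1}^{T_1}X_{t-k}+O_t-O_{t-1}.
\]
This process is stationary with mean zero. Its first term has variance $N\sigma^2/T_1=O(N^{1-\gamma})$, so it suffices to bound $\Var O_t$.

Let $E_i$ be the event that $\hat B_{i,t+1}\notin[\varepsilon,B-\varepsilon]$. We have
\[
\sum_{T<k\le T_1}\frac1{V(kR)}\le\frac{CT^{1-d}}{\log N}+\frac{T_1}N .
\]
So, for a large fixed $T$, the ages above $T$ contribute at most $\varepsilon$ in absolute value, except with probability $N^{-5}$. For the ages up to $T$, the weights $1-(k-1)/T_1$ change the sum by $o(1)$. The unweighted sum equals $f_i^{\rm new}+\Psi_T(\theta)$ for any $\theta$.

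Apply \eqref{eq:tail} with the minimizer for $w_+(\kappa/\gamma)$, and argue symmetrically for the lower tail. Up to probability $N^{-5}$, the event $E_i$ is then contained in an event of probability at most $p=2N^{-\gamma}$ that depends only on the chains within distance $TR$ of $i$.

Resampling $Z_{j,t-k+1}$ changes the target of $i$ by at most $CA_k(i,j)$, which is less than $\varepsilon$ for large $N$. It therefore changes $O_t$ by at most $C\sum_iA_k(i,j)\mathbf 1_{E_i}$. The entries of $A_kA_k^\top$ are at most $1/V(kR)$ and add up to $N$. The Efron--Stein inequality gives
\begin{align*}
\Var O_t&\le C\sum_{k\le T_1}\sum_{i,i'}(A_kA_k^\top)(i,i')\,\Prob(E_i\cap E_{i'})\\
&\le C\sum_{k\le T_1}\Big(Np\,\frac{V(2TR)}{V(kR)}+Np^2+N^{-4}\Big)=O(N^{1-\gamma}).
\end{align*}
The last step uses $V(2TR)=O(\log N)$ and $\sum_{k\le T_1}1/V(kR)=O(1/\log N)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:graph} and Corollary~\ref{cor}}\label{app:graph}

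We now use the risk-neutral forecasts $g^0$. Their revisions are martingale differences, bounded in absolute value by a constant $S$.

\begin{proof}[Proof of Theorem~\ref{thm:graph}]
\emph{Upper bound.} Take $g^+=g^-=g^0$. We have $\sum_{k\le\tau}\sum_jA_k(i,j)^2\le K^2\rho_N$. The last term of \eqref{eq:share} is an average of $N$ independent, bounded, centered variables, and $\rho_N\ge1/N$. By the Azuma--Hoeffding inequality, there is a constant $c_2$ with
\[
\Prob\Big(|f_{i,t}|>\frac{c_2}2\sqrt{\rho_N\log N}\Big)\le N^{-4}.
\]
Apply Lemma~\ref{lem:upper} with $a_\pm=c_2\sqrt\chi/2+\varepsilon$ and $W=a_++a_-$, and let $\varepsilon\downarrow0$.

\emph{Lower bound.} If $\chi=0$, apply Lemma~\ref{lem:lower} with $[l_1,l_2]=[0,B]$. Let $\chi>0$, and put
\[
T=\min\{\tau,\lfloor N^{1/4}\rfloor\},\qquad\rho'=\sum_{k\le T}\frac1{V(kR)} .
\]
We first show that $\rho_N\le C\rho'$. For integers $1\le r\le r'\le2\,\mathrm{diam}$,
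\[
V(r')\ge\frac{r'}{6Kr}V(r).
\]
This is trivial if $r'<2r$. Otherwise, take a geodesic of length $\lfloor r'/2\rfloor$, and center a ball of radius $r$ at every $(2r+1)$th vertex, starting from one end. These are at least $r'/(6r)$ disjoint balls inside one ball of radius $r'$.

If $T<\tau$, compare each radius $kR$ with $TR$. This gives
\[
\rho_N-\rho'\le\frac{6KT}{V(TR)}\log N,\qquad\rho'\ge\frac{T}{6KV(TR)}\log(T+1).
\]
Hence $\rho_N\le(1+144K^2)\rho'$ in all cases.

Now use single-vertex cells. For $0<\theta\le1/(2S)$, set
\[
\vartheta_k=\frac{\theta}{\rho'V(kR)},\qquad M_{\{j\}}=\prod_{k\le T}\big(1\pm\vartheta_ke^k_{j,t+T-1}\big).
\]
The $\vartheta_k$ are nonincreasing and add up to $\theta$. A view contains at most $V(kR)$ factors of age $k$, each with conditional second moment at most $1+\vartheta_k^2S^2$. So we may take
\[
\Gamma=\exp\Big(S^2\sum_{k\le T}V(kR)\vartheta_k^2\Big)=\exp(S^2\theta^2/\rho').
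\]

Under the tilted law, every transition probability is at least half of its original value. The chain starts from $\pi_Z$, and some power of $P$ is positive. Thus every state has probability at least $c'$ at every time in the window. It follows that the tilted mean of $\pm e^k_{j,t+T-1}$ is at least $c'\vartheta_k\sigma_k^2$. Since $\sigma_1>0$, $\sigma_k\to\sigma>0$ and the $\vartheta_k$ are nonincreasing, \eqref{eq:tele} gives $\pm u\ge c'\theta$.

Choose $\theta$ as a small constant multiple of $\min\{1,\sqrt\chi\}$, so that $\Gamma\le N^{1/4}$ for large $N$. For policies with bounded loss, the bound in Lemma~\ref{lem:room} is then $O(N^{-1/8})$. Lemma~\ref{lem:lower} with $l_1=c'\theta$ and $l_2=B-c'\theta$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
On the complete graph $\rho_N=1/N$, so $\chi=0$ and the first claim follows. The second follows by applying Theorem~\ref{thm:graph} along subsequences, since $\Lambda$ is strictly decreasing on $(0,\infty)$.

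For the third, the vertices of any connected graph can be ordered so that consecutive ones are at distance at most three \citep{karaganis1968}. A policy for this path with $\lfloor R/3\rfloor$ rounds is therefore admissible in the graph. The path is $2$-balanced and has $\rho_N=O((\log N)/R+1/N)$, so $\chi=0$. The matching lower bound is Lemma~\ref{lem:lower} with $[l_1,l_2]=[0,B]$.
\end{proof}

\end{document}
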